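\documentclass[pre,twocolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{The}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}

\newcommand{\eM}{\mbox{$\epsilon$-machine}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title{No Quick Shave from Occam's Quantum Razor:\\
Sharp Codeword-Length Limits for Optimal Single-Copy Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The q-machine compresses a process' causal states into quantum codewords of length $L$. Its cost saturates at the cryptic order or, when that order is infinite, converges at a rate governed by the spectral radius $r_1$ of the quantum pairwise-merger machine. We ask whether a better code can converge sooner. For any finite \eM, we minimize the cost over all exact single-copy codes of length $L$, pure or mixed and of any finite dimension. This optimum falls strictly at every length up to the cryptic order and is constant afterward. At infinite cryptic order, its distance from its own limit lies between a constant times $r_1^{2L}$ and a polynomial times $r_1^L$. Both exponents are sharp: for each $1\le\gamma<2$ we solve a four-state process whose q-machine converges as $r_1^L$ and whose optimal code converges as $r_1^{\gamma L}$.
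\end{abstract}

\maketitle

\section{Introduction}

How much must one be told in order to continue a random pattern correctly? Computational mechanics answers with the \eM, a process' minimal predictor \cite{CY,SC}. If Alice knows the current causal state, she can pass it to Bob at a cost equal to the statistical complexity $C_\mu$. If Bob needs only to generate the future, a quantum message can be shorter \cite{Gu}. Mahoney, Aghamohammadi, and Crutchfield found further savings at the price of a delay \cite{Mahoney}. With their length-$L$ \emph{q-machine}, Bob first generates $L$ symbols and only then holds a definite causal state.

Riechers, Mahoney, Aghamohammadi, and Crutchfield put the resulting cost $C_q(L)$ in closed form \cite{Riechers}. Two quantities control their solution. One is the cryptic order $k$, beyond which $C_q(L)$ is constant. The other is the spectral radius $r_1$ of their quantum pairwise-merger machine (QPMM). When $k=\infty$, their perturbation analysis gives an approach to the limit with envelope $r_1^L$. They left open whether the cost must change, let alone fall, at each length below $k$.

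These results concern one family of codes, and that family is now known not to be optimal in general. Adding phases to the codewords can lower their entropy even while it lowers their overlaps \cite{Liu,Loomis}, an effect first noticed by Jozsa and Schlienz \cite{Jozsa}. The optimum has been identified for special processes in which a pairwise fidelity bound is tight \cite{Suen,Thompson,Sundar}. Apart from the strict saving at the first step \cite{Gu}, we know of no general lower bound on what an optimal code gains from longer codewords. Are $k$ and $r_1$, then, limits imposed by the process, or are they features of one construction?

We answer this for every finite \eM. Let $C^*(L)$ be the least entropy of any quantum message from which Bob can exactly generate the next $L$ symbols and the state that follows them. As with the q-machine, each copy of the process is encoded separately, and Alice and Bob share nothing in advance. We prove that $C^*(L+1)<C^*(L)$ if and only if $L<k$. For $k=\infty$ we prove:
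\begin{align*}
c\,r_1^{2L}\le C^*(L)-C^*(\infty)\le K L^{\nu}r_1^{L}~,
\end{align*}
with constants that depend on the process. We then show that every exponent from $1$ up to, but not including, $2$ occurs, in processes whose q-machine has exponent $1$. Optimal coding can therefore come arbitrarily close to halving the length needed to approach its limit to high precision. It cannot do better than halve it.

The next section recalls the q-machine and defines the general coding problem. We then recast that problem in terms of Gram matrices and find what a merger of state paths is worth to an optimal code. This gives the bounds at finite and infinite cryptic order, along with a condition under which the rate $r_1$ cannot be improved. The Pinwheel Process then supplies the faster rates. We finish with what carries over to joint codes for many copies. The longer proofs are in the appendices.

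\section{Two Ways to Encode a Process}

Logarithms are natural. We write $S$ for von Neumann entropy, $D$ for relative entropy, and $H_2$ for binary entropy, and we use their standard properties freely \cite{Watrous}. The letters $c$ and $K$ denote positive constants that do not depend on $L$ and may change from line to line.

\subsection{q-Machine}

A finite \eM\ is an irreducible hidden Markov model with a finite alphabet and states $1,\dots,n$, no two of which generate the same distribution of futures. We take $n\ge2$. Its stationary distribution $\pi$ is positive and has entropy $C_\mu$. It is \emph{unifilar}: a word $w$ emitted from state $i$, with probability $P(w|i)>0$, leads to a unique state $iw$. Writing $iw$ always implies $P(w|i)>0$.

The q-machine's signal states are:
\begin{align*}
\ket{\eta_i(L)}=\sum_{|w|=L}\sqrt{P(w|i)}\,\ket{w}\ket{iw}~,
\end{align*}
and $C_q(L)$ is the entropy of their $\pi$-weighted mixture. Their overlaps:
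\begin{align}
A_{ij}(L)=\sum_{|w|=L,\ iw=jw}\sqrt{P(w|i)P(w|j)}
\label{eq:overlap}
\end{align}
are nondecreasing in $L$, with limits $A_{ij}(\infty)$.

An \emph{$L$-merge} is a word of length $L\ge1$ together with two state paths that generate it and first meet at time $L$. An $L$-merge exists if and only if $L\le k$ \cite[Lem.~1]{Riechers}. This is the only property of the cryptic order that we need.

Call two distinct states \emph{mergeable} if some word takes both to the same state. On ordered mergeable pairs, define:
\begin{align}
Z_{(i,j),(s,s')}=\sum_{x:\ ix=s,\ jx=s'}\sqrt{P(x|i)P(x|j)}~,
\label{eq:Z}
\end{align}
where $x$ runs over symbols. The QPMM matrix $\zeta$ of Ref.~\cite{Riechers} is the unordered version of $Z$ with a terminal sink added. Forgetting the order preserves the row sums of every power, and the sink adds only a zero eigenvalue. So $Z$ and $\zeta$ have the same spectral radius $r_1$. When $k=\infty$, we have $0<r_1<1$. For a mergeable pair, Eq.~\eqref{eq:overlap} gives:
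\begin{align}
A_{ij}(\infty)-A_{ij}(L)=\sum_{(s,s')}(Z^L)_{(i,j),(s,s')}A_{ss'}(\infty)~.
\label{eq:deficit}
\end{align}
For every other pair the left side vanishes.

\subsection{Optimal Codes}

A \emph{task} $\cP$ is a finite list of nonnegative vectors $\bp_y\in\mathbb{R}^n$, its \emph{columns}, that sum to $\pi$. The entry $\bp_y(i)$ is the probability that Alice has state $i$ and Bob outputs $y$. We discard zero columns and write $|\bp|$ for the sum of a column's entries.

\begin{Def}
A \emph{code} for $\cP$ consists of density matrices $\rho_1,\dots,\rho_n$ on a finite-dimensional Hilbert space and a measurement $\{E_y\}$ with $\pi_i\tr(\rho_iE_y)=\bp_y(i)$. Its \emph{cost} is $S(\sum_i\pi_i\rho_i)$. The infimum of the cost over all codes is $C(\cP)$.
\end{Def}

The cost is the rate obtained by Schumacher compression of many separately encoded copies \cite{Schumacher}. In other language, $C(\cP)$ is the entanglement of purification of a classical joint distribution \cite{THLD}.

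\begin{Def}
The length-$L$ task $\cP_L$ has one column for each word $w$ of length $L$ and each state $s$:
\begin{align*}
\bp_{w,s}(i)=
\begin{cases}\pi_iP(w|i)&\text{if } iw=s~,\\0&\text{otherwise}~.\end{cases}
\end{align*}
The \emph{optimal cost} is $C^*(L)=C(\cP_L)$.
\end{Def}

The q-machine is one code for $\cP_L$, so $C^*(L)\le C_q(L)$.

Two operations on tasks recur below. \emph{Adding} two columns cannot raise $C$, since Bob can ignore the distinction between two outputs. \emph{Splitting} a column into proportional parts leaves $C$ unchanged, since Bob can toss a coin and adding undoes the split. Now:
\begin{align}
\bp_{wv,t}=\sum_{s:\ sv=t}P(v|s)\,\bp_{w,s}~.
\label{eq:step}
\end{align}
Longer tasks thus come from shorter ones by splitting and then adding. Hence $C^*(L)$ is nonincreasing and has a limit $C^*(\infty)$. Appendix~\ref{app:cut} shows that the limit is the same if Bob is never asked for a state.

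Unifilarity enters through one fact: for fixed $w$, the columns $\bp_{w,s}$ have disjoint supports.

\section{Gram Families}

A Gram matrix has the same nonzero spectrum as its ensemble's density matrix \cite{Jozsa,Riechers}. To describe all codes at once, we resolve it by Bob's output.

\begin{Def}
Let $\cK=\cK_1\oplus\dots\oplus\cK_n$ be finite dimensional, with projectors $\Pi_i$ onto the summands. A \emph{Gram family} for $\cP$ is a list of operators $G_y\ge0$ on $\cK$ with $\tr(\Pi_iG_y)=\bp_y(i)$. Its \emph{total} is $G=\sum_yG_y$.
\end{Def}

\begin{Lem}\label{lem:gram}
$C(\cP)$ is the minimum of $S(G)$ over Gram families, and the minimum is attained. In every minimizing family:
\begin{enumerate}
\item[(a)] $(\operatorname{rank}G_y)^2$ is at most the number of nonzero entries of $\bp_y$;
\item[(b)] $G_y/|\bp_y|$ depends only on $\bp_y/|\bp_y|$.
\end{enumerate}
\end{Lem}

\begin{proof}
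Given a code, write $\pi_i\rho_i=F_iF_i^\dagger$ with $F_i$ defined on $\cK_i$, and let $F=\sum_iF_i\Pi_i$. Then $G_y=F^\dagger E_yF$ is a Gram family. Its total $F^\dagger F$ has the same entropy as $FF^\dagger=\sum_i\pi_i\rho_i$. Conversely, given a family, let $F=\sum_y\ket{y}\otimes G_y^{1/2}$ and $\pi_i\rho_i=F\Pi_iF^\dagger$, and let Bob measure $y$.

For fixed $\cK$, a minimizer exists by compactness. Since $S$ is strictly concave, $G+\Delta$ and $G-\Delta$ cannot both be totals of Gram families unless $\Delta=0$.

If (a) fails, counting dimensions gives a nonzero Hermitian $\Delta$ on the range of $G_y$ with $\tr(\Pi_i\Delta)=0$ for all $i$. Both replacements $G_y\to G_y\pm\varepsilon\Delta$ are allowed for small $\varepsilon$, a contradiction.

For (b), take proportional columns $\bp_y,\bp_{y'}$ and let $\Delta=G_y/|\bp_y|-G_{y'}/|\bp_{y'}|$. For small $\varepsilon>0$, the replacement $G_{y'}\to G_{y'}+\varepsilon\Delta$ is allowed, and so is $G_y\to G_y-\varepsilon\Delta$. Hence $\Delta=0$.

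Finally, (a) bounds the rank of $G$ independently of $\cK$. Each $\cK_i$ can be shrunk to the image under $\Pi_i$ of the range of $G$. One sufficiently large $\cK$ therefore attains the infimum.
\end{proof}

The dimension count in (a) is the familiar one for extreme correlation matrices \cite{LiTam}. Reference~\cite{THLD} likewise uses extremality to prove attainment.

We can now say what a merger is worth. When two columns with disjoint supports are added, a coherence between them can be inserted with either sign. One of the signs must lower the entropy, and we need not know which.

\begin{Lem}\label{lem:gain}
Let $\ba$ and $\bb$ be probability vectors with disjoint supports. Suppose that $\cP$ contains columns $\alpha_m\ba$ and $\beta_m\bb$, one pair for each $m$ in a finite set, and that $\cP'$ replaces each pair by its sum. Then:
\begin{align*}
C(\cP)-C(\cP')\ge\frac2n\Bigl(\sum_m\sqrt{\alpha_m\beta_m}\Bigr)^2~.
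\end{align*}
\end{Lem}

\begin{proof}
Take a minimizing family for $\cP$. By Lemma~\ref{lem:gram}, these columns have operators $\alpha_m\sigma$ and $\beta_m\sigma'$, where $\sigma$ and $\sigma'$ are density matrices of rank at most $\sqrt n$ that do not depend on $m$. Their top unit eigenvectors $\phi$ and $\psi$ satisfy $\sigma\ge\phi\phi^\dagger/\sqrt n$ and $\sigma'\ge\psi\psi^\dagger/\sqrt n$.

Let $X=(\phi\psi^\dagger+\psi\phi^\dagger)/\sqrt n$. Since the supports are disjoint, $\tr(\Pi_iX)=0$ and $\|X\|_1=2/\sqrt n$. Moreover:
\begin{align*}
\alpha_m\sigma+\beta_m\sigma'\pm\sqrt{\alpha_m\beta_m}\,X\ge0~.
\end{align*}
These operators give two Gram families for $\cP'$, with totals $G_\pm=G\pm\theta X$, where $\theta=\sum_m\sqrt{\alpha_m\beta_m}$. Pinsker's inequality, $D(\rho\|\rho')\ge\frac12\|\rho-\rho'\|_1^2$, yields:
\begin{align*}
S(G)-\tfrac12\sum_\pm S(G_\pm)=\tfrac12\sum_\pm D(G_\pm\|G)\ge\frac{2\theta^2}{n}~.
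\end{align*}
Choose the better sign.
\end{proof}

The opposite bound must also be free of the code's dimension, which may grow with $L$.

\begin{Lem}\label{lem:cut}
Form $\cP'$ from $\cP$ by cutting each column into parts with disjoint supports. Let $\delta$ be the sum of $\sqrt{\bp_y(i)\bp_y(j)}$ over all $y$ and all $i<j$ that fall in different parts of column $y$. Then $C(\cP')\le C(\cP)+\Omega(\delta)$, where:
\begin{align*}
\Omega(\delta)=\delta\ln n+(1+\delta)\ln(1+\delta)-\delta\ln\delta~.
\end{align*}
\end{Lem}

\begin{proof}
See App.~\ref{app:cut}.
\end{proof}

\section{Optimal Communication Cost}

\subsection{Finite Horizon: Saturation}

\begin{The}\label{thm:sat}
For a finite \eM\ with cryptic order $k\le\infty$, $C^*(L+1)<C^*(L)$ when $L<k$, and $C^*(L+1)=C^*(L)$ when $L\ge k$.
\end{The}

\begin{proof}
Split the columns of $\cP_L$ according to the next symbol. By Eq.~\eqref{eq:step}, $\cP_{L+1}$ is obtained by adding the resulting parts. Some sum has two nonzero terms exactly when an $(L+1)$-merge exists, that is, when $L<k$. Those two terms have disjoint supports. Adding them strictly lowers $C$ by Lemma~\ref{lem:gain}, and the remaining additions cannot raise it. When $L\ge k$ nothing is added.
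\end{proof}

The cryptic order is thus exactly the shortest length at which the limiting cost can be attained. This is the statement that Ref.~\cite{Riechers} sought for $C_q$, proved here for $C^*$. We make no claim about the monotonicity of $C_q$ itself.

\subsection{Infinite Horizon: Convergence Rates}

\begin{The}\label{thm:rate}
For a finite \eM\ with $k=\infty$, there are $c,K>0$ such that for all $L\ge1$:
\begin{align*}
c\,r_1^{2L}\le C^*(L)-C^*(\infty)\le KL^{\nu}r_1^L~.
\end{align*}
Here $\nu$ is the size of the largest Jordan block of $Z$ whose eigenvalue has modulus $r_1$.
\end{The}

The weight $r_1^L$ may be spread over exponentially many words, and Lemma~\ref{lem:gain} combines their contributions only if their columns are proportional. The lower bound therefore begins by choosing a prefix after which the relevant columns can no longer change direction.

\begin{proof}
\emph{Upper bound.} For $L'>L$, cut each column of $\cP_{L'}$ into the terms of Eq.~\eqref{eq:step} with $|w|=L$. The result is a splitting of $\cP_L$. Two states are separated by the cut when their paths merge after time $L$, so:
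\begin{align*}
\delta=\sum_{i<j}\sqrt{\pi_i\pi_j}\,\bigl[A_{ij}(L')-A_{ij}(L)\bigr]~.
\end{align*}
By Eq.~\eqref{eq:deficit}, $\delta\le KL^{\nu-1}r_1^L$ for every $L'$. The function $\Omega$ is increasing and is $O(\delta\ln(1/\delta))$ near zero. Apply Lemma~\ref{lem:cut} and let $L'\to\infty$.

\emph{Lower bound.} Let $\cC$ be a strongly connected component of $Z$ with spectral radius $r_1$, and let $h>0$ be its right Perron vector. Consider the words $u$ and pairs $(s,s')\in\cC$ for which $\bp_{u,s}$ and $\bp_{u,s'}$ are both nonzero. The empty word qualifies. Choose $u$ and $(s,s')$ to maximize the combined size of the two supports.

Let $\cV_m$ be the set of length-$m$ words $v$ with $(sv,s'v)\in\cC$. For $v\in\cV_m$:
\begin{align}
\bp_{uv,sv}=P(v|s)\,\bp_{u,s}~,\quad
\bp_{uv,s'v}=P(v|s')\,\bp_{u,s'}~.
\label{eq:frozen}
\end{align}
Indeed, any further nonzero term in Eq.~\eqref{eq:step} would enlarge a support, contrary to maximality. The Perron equation gives:
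\begin{align}
\sum_{v\in\cV_m}\sqrt{P(v|s)P(v|s')}\ge\frac{\min h}{\max h}\,r_1^m~.
\label{eq:perron}
\end{align}

Fix a merging word for each pair in $\cC$, and extend these words to a common length $\ell$. Let $\varepsilon_0>0$ be a lower bound on their probabilities from either member of the pair. Write $z_v$ for the word assigned to $(sv,s'v)$.

Now take $L=|u|+m$ and split $\cP_L$ according to the next $\ell$ symbols. By Eq.~\eqref{eq:frozen}, the result contains, for each $v\in\cV_m$, the columns:
\begin{align}
P(vz_v|s)\,\bp_{u,s}\quad\text{and}\quad P(vz_v|s')\,\bp_{u,s'}~.
\label{eq:pairs}
\end{align}
Each such pair is added in forming $\cP_{L+\ell}$. Lemma~\ref{lem:gain} and Eq.~\eqref{eq:perron} give:
\begin{align*}
C^*(L)-C^*(L+\ell)\ge c\,r_1^{2m}\ge c\,r_1^{2L}~.
\end{align*}
Since $C^*$ is nonincreasing, the bound follows for $L\ge|u|$. The case $m=0$ also covers all smaller $L$.
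\end{proof}

\begin{Cor}\label{cor:length}
For $k=\infty$, let $L^*(\varepsilon)$ be the least $L$ with $C^*(L)-C^*(\infty)\le\varepsilon$. As $\varepsilon\to0$:
\begin{align*}
\tfrac12-o(1)\le\frac{L^*(\varepsilon)}{\ln\varepsilon/\ln r_1}\le1+o(1)~.
\end{align*}
\end{Cor}

\subsection{Pairs That Exchange}

The two bounds can be brought together when the slowest pairs are able to trade places.

\begin{The}\label{thm:swap}
Let $k=\infty$. Suppose that some word $u$ has exactly two possible end states $s$ and $s'$. Suppose also that $(s,s')$ and $(s',s)$ lie in one strongly connected component $\cC$ of $Z$, with spectral radius $r_1$. Then:
\begin{align*}
\lim_{L\to\infty}\bigl[C^*(L)-C^*(\infty)\bigr]^{1/L}=r_1~.
\end{align*}
\end{The}

\begin{proof}
Equation~\eqref{eq:frozen} holds for this $u$, since $u$ has only two columns. Keep the notation of the preceding proof. Let $z$ be the merging word of $(s,s')$, and put $\ba=P(z|s)\bp_{u,s}$ and $\bb=P(z|s')\bp_{u,s'}$. Take $L=|u|+m$ with $m\ge\ell$. The columns of the words that start with $uz$ are proportional and sum to $\ba+\bb$.

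Define:
\begin{align*}
\tau_v=\varepsilon_0\min\{P(v|s),P(v|s')\}~,\qquad\tau=\sum_{v\in\cV_m}\tau_v~.
\end{align*}
Split $\tau_v\ba$ and $\tau_v\bb$ off the columns in Eq.~\eqref{eq:pairs} and collect these parts. We obtain a task of cost $C^*(L)$ that includes the three columns $\ba+\bb$, $\tau\ba$, and $\tau\bb$. For $0\le\lambda\le1+\tau$, let $f(\lambda)$ be the cost when they are replaced by:
\begin{align*}
\lambda(\ba+\bb)~,\quad(1+\tau-\lambda)\ba~,\quad(1+\tau-\lambda)\bb~.
\end{align*}
Then $f(1)=C^*(L)$. Also $f(1+\tau)\ge C^*(L+\ell)$, since further splitting and adding produces $\cP_{L+\ell}$.

If a task consists of the columns of $\theta\cP'$ and of $(1-\theta)\cP''$, then Lemma~\ref{lem:gram} and concavity of $S$ give:
\begin{align}
C(\cP)\ge\theta\,C(\cP')+(1-\theta)\,C(\cP'')~.
\label{eq:concave}
\end{align}
So $f$ is concave. Together with Lemma~\ref{lem:gain}, this yields:
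\begin{align*}
f(1)-f(1+\tau)\ge\tau\,[f(0)-f(1)]\ge\frac{2|\ba||\bb|}{n}\,\tau~.
\end{align*}

It remains to estimate $\tau$. Consider the irreducible Markov chain on $\cC$ that moves from $(t,t')$ to $(tx,t'x)\in\cC$, emitting $x$, with probability:
\begin{align*}
\sqrt{P(x|t)P(x|t')}\;\frac{h(tx,t'x)}{r_1\,h(t,t')}~.
\end{align*}
Exchanging the members of each pair preserves $\cC$ and $h$, and hence the chain. It reverses the sign of $\ln[P(x|t)/P(x|t')]$, whose stationary mean is therefore zero. The sum of this quantity over $m$ steps is $\Lambda=\ln[P(v|s)/P(v|s')]$. As a centered additive functional of a finite irreducible chain, $\Lambda$ has second moment $O(m)$. Thus $|\Lambda|\le K\sqrt m$ with probability at least $1/2$. Since:
\begin{align*}
\tau_v=\varepsilon_0\sqrt{P(v|s)P(v|s')}\;e^{-|\Lambda|/2}~,
\end{align*}
we get $\tau\ge c\,r_1^me^{-K\sqrt m/2}$. Theorem~\ref{thm:rate} supplies the matching upper bound.
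\end{proof}

When $Z$ is irreducible, the only requirement is a word with exactly two possible end states that are mergeable. The conclusion then holds whatever the values of the nonzero transition probabilities.

\section{Faster Convergence: Pinwheel Process}

The square in Thm.~\ref{thm:rate} came from Pinsker's inequality and might seem an artifact of the proof. We now show that it cannot be lowered.

The \emph{Pinwheel Process} has three \emph{blade} states $1,2,3$, a \emph{hub} state $4$, and small parameters $g$ and $0<q\le p\le g^2$. Its symbols are as follows:
\begin{itemize}
\item $\mathtt0$ takes each blade to state $1$ with probability $p$, and takes the hub to itself with probability $q$.
\item $\mathtt1$ takes each blade to the hub with probability $g$.
\item $\mathtt c_j$, for $j\le3$, takes blade $j$ and the hub to state $j$, each with probability $g$.
\item $\mathtt d_{ij}$, for $i,j\le4$, is emitted only by state $i$ and leads to $j$. Its probability brings the total probability of moving from $i$ to $j$ up to $1/4$.
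\end{itemize}
This machine is unifilar and irreducible, the symbols $\mathtt d_{ij}$ distinguish its states, and $\pi$ is uniform.

In the QPMM, each pair of blades goes directly to the sink. The pair $(j,4)$ goes to the sink with weight $g$ and to $(1,4)$ with weight $\sqrt{pq}$. Hence $k=\infty$ and $r_1=\sqrt{pq}$. For $L\ge1$ and distinct blades $j,j'$:
\begin{align}
A_{jj'}(L)=g+p~,\qquad A_{j4}(L)=g\,\frac{1-r_1^L}{1-r_1}~.
\label{eq:pinoverlap}
\end{align}

Let $W(\kappa,B)$ be the real symmetric matrix, indexed by $0,1,2,3$, whose nonzero entries are:
\begin{align}
W_{00}&=1+2(g+p)-3\kappa^2B~,\nonumber\\
W_{11}&=1-g-p+3\kappa^2B~,\nonumber\\
W_{22}&=1-g-p~,\qquad W_{33}=1~,\nonumber\\
W_{13}&=W_{31}=\sqrt3\,(g+\kappa B)~.
\label{eq:W}
\end{align}

\begin{The}\label{thm:pin}
For every sufficiently small $g>0$ there is a $p_0>0$ such that the following holds for $0<q\le p\le p_0$. For all $L\ge1$, the Pinwheel Process has:
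\begin{align}
C^*(L)=\min_{0\le\kappa\le1}S\bigl(W(\kappa,B_L)/4\bigr)~,
\label{eq:exact}
\end{align}
where $B_L=g\sum_{m=1}^{L-1}q^m$. Moreover:
\begin{align*}
C^*(L)-C^*(\infty)&=\Theta(q^L)~,\\
C_q(L)-C_q(\infty)&=\Theta(r_1^L)~.
\end{align*}
\end{The}

\begin{proof}
See Apps.~\ref{app:pure} and \ref{app:pin}.
\end{proof}

\begin{Cor}
For every $1\le\gamma<2$ there is a four-state process whose q-machine cost converges as $\Theta(r_1^L)$ and whose optimal cost converges as $\Theta(r_1^{\gamma L})$. Neither exponent in Thm.~\ref{thm:rate}, and neither constant in Cor.~\ref{cor:length}, can be improved.
\end{Cor}

\begin{proof}
Take $q=p^{\gamma/(2-\gamma)}$, so that $q=r_1^\gamma$.
\end{proof}

Here is the mechanism. Symbol $\mathtt1$ aligns the blades in their uniform superposition. Entropy is then lowest when the hub overlaps a mode orthogonal to that one. Its three overlaps must have the phases $1,\omega,\omega^2$, up to order and a common factor, where $\omega=e^{2\pi i/3}$.

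A late merger $\mathtt0^m\mathtt c_1$ has probability $a=gp^m$ from a blade and $b=gq^m$ from the hub. The q-machine draws an overlap $\sqrt{ab}$ from it. The optimal code can use it only by turning the blade amplitudes out of the uniform mode. Turning through an angle $\theta$ gains an amount of order $\sqrt{ab}\,\theta$ and loses an amount of order $a\theta^2$. The best net gain is of order $b$.

\section{Costs Using Many Copies}

Alice could also encode $N$ independent copies jointly. This is a single-copy code for the product machine. That machine has an $L$-merge exactly when the original does. Its overlaps are products of the original overlaps, so its largest deficit $A(\infty)-A(L)$ lies between the original one and $N$ times that. By Eq.~\eqref{eq:deficit}, it has the same $r_1$. The proofs of Thms.~\ref{thm:sat} and \ref{thm:rate} use only unifilarity, positivity of $\pi$, and these two facts. Both theorems therefore hold for each fixed $N$, with constants depending on $N$.

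Those constants give no lower bound for the regularized cost:
\begin{align*}
\bar C(\cP)=\inf_N C(\cP^{\otimes N})/N~.
\end{align*}
For one class of processes we can bound it directly. Write $\bar C(L)=\bar C(\cP_L)$, which is nonincreasing with limit $\bar C(\infty)$.

\begin{Prop}\label{prop:idle}
Suppose that a nonempty word $v$ returns every state to itself, with the same probability $0<\theta<1$ from each. Then for $L\ge1$:
\begin{align*}
\bar C(L)-\bar C(\infty)\ge\theta^{\lceil L/|v|\rceil}\bigl[C_\mu-\bar C(\infty)\bigr]~.
\end{align*}
\end{Prop}

\begin{proof}
Replacing $v$ by a power, we may assume $L\le|v|$. The task $\cP_{|v|}$ consists of the columns of $\theta\cP_0$ and of $(1-\theta)\cQ$, where $\cQ$ is the task conditioned on the word not being $v$.

In $\cP_{|v|}^{\otimes N}$, condition on the set $T$ of copies that output $v$. The total of any Gram family for the conditioned task is block diagonal in the states of those copies. Each normalized block is a total for $\cQ^{\otimes(N-|T|)}$. Its entropy is thus at least $|T|C_\mu+(N-|T|)\bar C(\cQ)$. Averaging over $T$ with Eq.~\eqref{eq:concave} gives:
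\begin{align*}
\bar C(L)\ge\theta\,C_\mu+(1-\theta)\,\bar C(\cQ)~.
\end{align*}

It remains to show $\bar C(\cQ)\ge\bar C(\infty)$. Group words by their number of leading copies of $v$. Then $\cP_{m|v|}$ arises, by splitting and adding, from the columns of $\theta^m\cP_0$ and $(1-\theta^m)\cQ$. To serve that task, Alice takes a code for $\cQ^{\otimes N}$ and appends one classical register per copy. Independently, each holds its copy's state with probability $\theta^m$ and is otherwise blank. Subadditivity gives:
\begin{align*}
\bar C(m|v|)\le\bar C(\cQ)+H_2(\theta^m)+\theta^mC_\mu~.
\end{align*}
Let $m\to\infty$.
\end{proof}

An example is the Nemo Process of Ref.~\cite{Mahoney}. Symbol $\mathtt0$ moves its three states around a cycle, with probabilities $1-p$, $1$, and $1/2$. Symbol $\mathtt1$ sends the first and third states to the first. Here $v=\mathtt{000}$ and $\theta=(1-p)/2=r_1^3$. Theorem~\ref{thm:sat} gives $\bar C(\infty)\le C^*(1)<C_\mu$. Hence $\bar C(L)-\bar C(\infty)\ge c\,r_1^L$, however many copies are encoded together.

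\section{Conclusion}

We determined how much of the q-machine's length dependence survives optimization over all exact single-copy codes. For finite \eM s: (i) the cryptic order is exactly the saturation length, (ii) the convergence exponent is between one and two times that set by the QPMM, (iii) every factor in $[1,2)$ occurs with four states, and (iv) the factor is one when some word isolates a slowest pair whose members can exchange.

Three questions remain. Is the factor two itself attained by some process? The Pinwheel Process relies on a threefold symmetry, so is the factor one for almost all transition probabilities on every topology? Finally, do Thms.~\ref{thm:sat} and \ref{thm:rate} hold for $\bar C$? Proposition~\ref{prop:idle} covers only a special class, and the general case appears to need a form of Lemma~\ref{lem:gain} whose gain grows linearly with the number of copies.

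\appendix

\section{Cutting Columns}
\label{app:cut}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Take a minimizing family for $\cP$. To the part of column $y$ supported on a set $I$, assign $\Pi_IG_y\Pi_I$, where $\Pi_I=\sum_{i\in I}\Pi_i$. This is a Gram family for $\cP'$. Call its total $G'$. By Cauchy--Schwarz, $\|\Pi_iG_y\Pi_j\|_1\le\sqrt{\bp_y(i)\bp_y(j)}$, and so:
\begin{align*}
\varepsilon:=\tfrac12\|G-G'\|_1\le\delta~.
\end{align*}
We may assume $\varepsilon>0$.

Let $\mathcal D(\rho)=\sum_i\Pi_i\rho\Pi_i$ and:
\begin{align*}
\Gamma(\rho)=S(\mathcal D(\rho))-S(\rho)=D(\rho\|\mathcal D(\rho))~.
\end{align*}
Since $\mathcal D$ is a mixture of $n$ unitary conjugations, $0\le\Gamma\le\ln n$. Joint convexity of $D$ makes $\Gamma$ convex. The entropy bounds for a mixture give:
\begin{align*}
&\Gamma(\lambda\rho+(1-\lambda)\rho')\\
&\qquad\ge\lambda\Gamma(\rho)+(1-\lambda)\Gamma(\rho')-H_2(\lambda)~.
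\end{align*}

We now follow the argument of Alicki, Fannes, and Winter \cite{AF,Winter}. Write $G-G'=\varepsilon(\rho'-\rho)$ with density matrices $\rho$ and $\rho'$. Evaluate $\Gamma$ at:
\begin{align*}
\frac{G+\varepsilon\rho}{1+\varepsilon}=\frac{G'+\varepsilon\rho'}{1+\varepsilon}~,
\end{align*}
using the last inequality on the left and convexity on the right. This gives:
\begin{align*}
\Gamma(G)-\Gamma(G')\le\varepsilon\ln n+(1+\varepsilon)H_2\bigl(\tfrac{\varepsilon}{1+\varepsilon}\bigr)=\Omega(\varepsilon)~.
\end{align*}
Since $\mathcal D(G)=\mathcal D(G')$, the left side equals $S(G')-S(G)$. Finally, $\Omega(\varepsilon)\le\Omega(\delta)$.
\end{proof}

As an application, let $\cP_L^\circ$ be the task whose output is the word alone. Then:
\begin{align*}
C(\cP_L^\circ)\le C^*(L)\le C(\cP_L^\circ)+\Omega(\delta_L)~,
\end{align*}
where $\delta_L$ is at most the sum of the entries of $\hat Z^L$, and $\hat Z$ extends Eq.~\eqref{eq:Z} to all pairs of distinct states. The matrix $\hat Z$ is substochastic. If its spectral radius were one, it would have a closed class with unit row sums. Equality in Cauchy--Schwarz would then give the paired states identical futures, which is excluded. So $\delta_L\to0$ and $C(\cP_L^\circ)\to C^*(\infty)$.

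\section{When Pure Codes Suffice}
\label{app:pure}

\begin{Lem}\label{lem:pure}
Let $\pi_*=\min_i\pi_i$. Let $\eta$ be the total mass of the columns of $\cP$ that have more than one nonzero entry. If $\eta<(\pi_*/2)^4$, then $C(\cP)$ is attained with every $\cK_i$ one dimensional.
\end{Lem}

\begin{proof}
Take a minimizing family. By Lemma~\ref{lem:gram}, the operators of the columns supported on $\{i\}$ sum to $d_ie_ie_i^\dagger$ for a unit vector $e_i\in\cK_i$, with $d_i\ge\pi_i-\eta$. Thus:
\begin{align*}
G=\sum_id_ie_ie_i^\dagger+Y~,\qquad Y\ge0~,\quad\tr Y=\eta~.
\end{align*}
Put $Q=\sum_ie_ie_i^\dagger$, $Y_1=QYQ$, $Y_2=Q^\perp YQ^\perp$, and $\varepsilon=\tr Y_2\le\eta$. If $\varepsilon=0$ we are done. Suppose that $\varepsilon>0$, and compare with the Gram family:
\begin{align*}
G'_y=QG_yQ+\sum_i\tr(\Pi_iQ^\perp G_y)\,e_ie_i^\dagger~.
\end{align*}

The compression $QGQ$ has trace $1-\varepsilon$ and $n$ nonzero eigenvalues, each at least $\pi_*/2$. The $n$ largest eigenvalues of $G$ dominate these by interlacing. Those of $G'$ do so because $G'\ge QGQ$. In each case the total excess is at most $\varepsilon$. On $[\pi_*/2,1]$ the function $-\lambda\ln\lambda$ has Lipschitz constant at most $\ln(2/\pi_*)$. The top $n$ eigenvalues of $G$ therefore contribute at least $S(G')-2\varepsilon\ln(2/\pi_*)$ to $S(G)$.

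The remaining eigenvalues of $G$ are each at most $\varepsilon$. To bound their sum from below, multiply $Y$ on both sides by $\sqrt2\,Q+Q^\perp/\sqrt2$. This shows that $Y+Y_1-Y_2/2\ge0$, whence:
\begin{align*}
G\ge(\pi_*-2\eta)Q+\tfrac12Y_2\ge\tfrac12\pi_*Q+\tfrac12Y_2~.
\end{align*}
The $n$ largest eigenvalues on the right equal $\pi_*/2$. By Weyl monotonicity, the remaining eigenvalues of $G$ sum to at least $\varepsilon/2$. Altogether:
\begin{align*}
S(G)-S(G')\ge\frac\varepsilon2\ln\frac1\varepsilon-2\varepsilon\ln\frac2{\pi_*}>0~,
\end{align*}
which contradicts minimality.
\end{proof}

\section{Solving the Pinwheel Process}
\label{app:pin}

Here we prove Thm.~\ref{thm:pin}. Constants in $O(\cdot)$ are absolute. The constants $c$ and $K$ may depend on $g$, but not on $p$, $q$, or $L$.

\subsection{Columns}

Multiply all columns and Gram operators by $4$. After collecting proportional parts, $\cP_L$ has three kinds of column.

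The \emph{base} columns are $g(1,1,1,0)$, from words starting with $\mathtt1$, and $g(e_j+e_4)$, from words starting with $\mathtt c_j$.

The \emph{tail} columns are $(a_m,a_m,a_m,b_m)$ for $0\le m<L$. For $m\ge1$, they come from words starting with $\mathtt0^m\mathtt c_1$ and have $a_m=gp^m$ and $b_m=gq^m$. The other words that a blade starts with $\mathtt0$ give $a_0=p-\sum_{m\ge1}a_m>0$ and $b_0=0$. Thus:
\begin{align}
b_m\le a_m~,\quad\sum_ma_m=p~,\quad\sum_mb_m=B_L\le p~.
\label{eq:sums}
\end{align}

All other columns have one nonzero entry. Before rescaling, the base and tail columns have total mass at most $3g$. For small $g$, Lemma~\ref{lem:pure} lets us take $\cK=\mathbb C^4$. The rescaled total is then a matrix $W$ with unit diagonal, and its cost is:
\begin{align*}
S(W/4)=\ln4-\tfrac14\Phi(W)~,\qquad\Phi(W)=\tr(W\ln W)~.
\end{align*}
We must maximize $\Phi$. Every matrix at which we evaluate it is within $O(g)$ of the identity, where $\Phi$ has bounded derivatives through third order. Its derivative at $W$ in a traceless direction $X$ is $\tr(X\ln W)$.

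Take an optimal family and write $W=U+V$. Here $U$ is the identity plus the off-diagonal parts of the base operators, and $V$ is the sum of the off-diagonal parts of the tail operators.

From now on, matrix indices refer to the basis:
\begin{align*}
f_l=\frac1{\sqrt3}\sum_{j=1}^3\omega^{jl}e_j\quad(l=0,1,2)~,\qquad f_3=e_4~.
\end{align*}

\subsection{Base Columns}

By Lemma~\ref{lem:gram}(a), each base operator has rank one. Rephase $e_1,e_2,e_3$ so that the first is $3gf_0f_0^\dagger$. Then $U$ has diagonal $(1+2g,1-g,1-g,1)$, and its only other entries are $U_{l3}=\overline{U_{3l}}=\xi_l$ for $l\le2$. The three blade coordinates of $\sum_l\xi_lf_l$ have modulus $g$. Equivalently:
\begin{align*}
\sum_l|\xi_l|^2=3g^2~,\qquad\bar\xi_0\xi_1+\bar\xi_1\xi_2+\bar\xi_2\xi_0=0~.
\end{align*}
Complex conjugation of the whole family, in the basis $e_j$, exchanges $f_1$ and $f_2$. Using this and rephasing $e_4$, we may assume $\xi_1\ge|\xi_2|$. The two constraints then imply:
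\begin{align}
|\xi_2|\le2|\xi_0|~,\qquad0\le\sqrt3g-\xi_1\le\frac{5|\xi_0|^2}{\sqrt3g}~.
\label{eq:xi}
\end{align}
Let $U^*$ be the allowed choice $(\xi_0,\xi_1,\xi_2)=(0,\sqrt3g,0)$. By Eq.~\eqref{eq:xi}, $\|U-U^*\|\le K|\xi_0|$.

Expanding the determinant gives:
\begin{align*}
\det(U+\lambda)-\det(U^*+\lambda)=3g(1-g+\lambda)|\xi_0|^2~.
\end{align*}
Since $U$ and $U^*$ are positive definite with equal trace, integrating eigenvalue by eigenvalue gives:
\begin{align}
\Phi(U^*)-\Phi(U)&=\int_0^\infty\ln\frac{\det(U+\lambda)}{\det(U^*+\lambda)}\,d\lambda\nonumber\\
&\ge c\,|\xi_0|^2~.
\label{eq:base}
\end{align}
The last step keeps only $0\le\lambda\le1$, as the integrand is nonnegative.

\subsection{Candidate Code}

Drop the index $m$ on $a$ and $b$. A tail operator $R$ is the Gram matrix of $\sqrt a\,\phi_1$, $\sqrt a\,\phi_2$, $\sqrt a\,\phi_3$, $\sqrt b\,\phi_4$ for some unit vectors $\phi_j$. Put $\psi_l=\frac13\sum_{j\le3}\omega^{jl}\phi_j$. For $l,l'\le2$:
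\begin{align*}
R_{ll'}=3a\langle\psi_l,\psi_{l'}\rangle~,\qquad R_{l3}=\sqrt{3ab}\,\langle\psi_l,\phi_4\rangle~,
\end{align*}
and $R_{33}=b$. The vectors $\phi_1,\phi_2,\phi_3$ have unit length exactly when $\sum_l\|\psi_l\|^2=1$ and:
\begin{align}
\langle\psi_0,\psi_1\rangle+\langle\psi_1,\psi_2\rangle+\langle\psi_2,\psi_0\rangle=0~.
\label{eq:constraint}
\end{align}
The contribution to $V$ is $R-\operatorname{diag}(a,a,a,b)$ in either basis.

For $0\le\kappa\le1$, let $\kappa_m=\kappa\sqrt{b/a}\le1$. Choose $\psi_1=\kappa_m\phi_4$, $\psi_2=0$, and $\psi_0\perp\phi_4$ with $\|\psi_0\|^2=1-\kappa_m^2$. These satisfy both constraints. Call the resulting operators $R_m^*$ and their contribution $V^*$. By Eq.~\eqref{eq:sums}, $U^*+V^*$ is the matrix $W(\kappa,B_L)$ of Eq.~\eqref{eq:W}. This proves the upper bound in Eq.~\eqref{eq:exact}.

Let $M=\ln W(\kappa,B)$, for $0\le B\le p$. It is real, and its only off-diagonal entries are $M_{13}=M_{31}$. Since $p\le g^2$, we have $M=U^*-I+O(g^2)$. In particular, for $l=1,2$:
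\begin{align}
\mu_l:=M_{00}-M_{ll}&=3g+O(g^2)~,\nonumber\\
M_{13}&=\sqrt3g+O(g^2)~.
\label{eq:M}
\end{align}
At $B=B_L$ and for small $g$, the continuous function $\kappa\mapsto M_{13}/(\sqrt3\mu_1)=\frac13+O(g)$ maps $[\frac14,\frac12]$ into itself. Let $\kappa$ be a fixed point. We show that this candidate is optimal.

\subsection{Tail Columns}

Return to an arbitrary tail operator $R$. Eliminating $\|\psi_0\|^2$ and using $M_{13}=\sqrt3\mu_1\kappa$, we find:
\begin{align*}
\tr(MR)={}&3aM_{00}+bM_{33}-3a\mu_2\|\psi_2\|^2\\
&-3a\mu_1\bigl(\|\psi_1\|^2-2\kappa_m\operatorname{Re}\langle\psi_1,\phi_4\rangle\bigr)~.
\end{align*}
Let $\eta_m^2=\|\psi_1-\kappa_m\phi_4\|^2+\|\psi_2\|^2$. Completing the square and using $\mu_l\ge2g$ gives:
\begin{align}
\tr[M(R-R_m^*)]\le-6ga\,\eta_m^2~.
\label{eq:square}
\end{align}

We claim that every entry of $R-R_m^*$ is $O(a\eta_m)$. For row and column $2$, and for the entries $(1,1)$ and $(1,3)$, this follows from $\|\psi_l\|\le1$ and $b\le a$. The entry $(3,3)$ vanishes, and $(0,0)$ then follows from the trace. Equation~\eqref{eq:constraint} gives $|\langle\psi_0,\psi_1\rangle|\le2\eta_m$, which settles $(0,1)$. It also implies:
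\begin{align*}
\kappa_m|\langle\psi_0,\phi_4\rangle|\le3\eta_m~.
\end{align*}
Since $\sqrt{ab}=a\kappa_m/\kappa\le4a\kappa_m$, this settles $(0,3)$.

Put $d=\|V-V^*\|$. By the claim, Cauchy--Schwarz, and $\sum_ma_m=p$:
\begin{align*}
d^2\le K\Bigl(\sum_ma_m\eta_m\Bigr)^2\le Kp\sum_ma_m\eta_m^2~.
\end{align*}
Summing Eq.~\eqref{eq:square} over $m$ therefore gives:
\begin{align}
\tr[M(V-V^*)]\le-c\,d^2/p~.
\label{eq:tail}
\end{align}

\subsection{Optimality}

Since $\|V^*\|=O(p)$, the function $\Psi(U)=\Phi(U+V^*)-\Phi(U)$ has first and second derivatives $O(p)$. Its gradient at $U^*$ is $M-\ln U^*$, whose $(0,3)$ and $(2,3)$ entries vanish. The linear term in $\Psi(U)-\Psi(U^*)$ thus involves only $\xi_1-\sqrt3g$. By Eq.~\eqref{eq:xi}, $|\Psi(U)-\Psi(U^*)|\le Kp|\xi_0|^2$. With Eq.~\eqref{eq:base}:
\begin{align*}
\Phi(U+V^*)-\Phi(U^*+V^*)\le-(c-Kp)|\xi_0|^2~.
\end{align*}

Next, $\|\ln(U+V^*)-M\|\le K|\xi_0|$. Taylor's theorem and Eq.~\eqref{eq:tail} give:
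\begin{align*}
\Phi(U+V)-\Phi(U+V^*)\le-\frac{c\,d^2}{p}+Kd\,|\xi_0|+Kd^2~.
\end{align*}

For $p$ below some $p_0(g)$, the sum of the two right sides is a negative definite quadratic form in $(|\xi_0|,d)$. Hence $\Phi(U+V)\le\Phi(U^*+V^*)$. This proves Eq.~\eqref{eq:exact}, and it shows that the minimum there may be restricted to $\frac14\le\kappa\le\frac12$.

\subsection{Rates}

For $\frac14\le\kappa\le\frac12$ and $0\le B\le p$, Eq.~\eqref{eq:M} gives:
\begin{align*}
\partial_B\Phi\bigl(W(\kappa,B)\bigr)&=2\sqrt3\,\kappa M_{13}-3\kappa^2\mu_1\\
&=g(6\kappa-9\kappa^2)+O(g^2)~.
\end{align*}
For small $g$ this lies in $[g/2,2g]$. The bounds are uniform in $\kappa$, so they pass to the minimum. Since $B_\infty-B_L=gq^L/(1-q)$:
\begin{align*}
\frac{g^2q^L}{8(1-q)}\le C^*(L)-C^*(\infty)\le\frac{g^2q^L}{2(1-q)}~.
\end{align*}

For the q-machine, $W$ is the overlap matrix of Eq.~\eqref{eq:pinoverlap}. In the basis $f_l$, its diagonal is independent of $L\ge1$, and its only other entries are $W_{03}=W_{30}=\sqrt3A_{14}(L)$. Throughout the range of $A_{14}$, the derivative of $\Phi$ with respect to $A_{14}$ is $2\sqrt3(\ln W)_{03}=6g+O(g^2)$. Since $A_{14}(\infty)-A_{14}(L)=gr_1^L/(1-r_1)$:
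\begin{align*}
\frac{g^2r_1^L}{1-r_1}\le C_q(L)-C_q(\infty)\le\frac{2g^2r_1^L}{1-r_1}~.
\end{align*}
This completes the proof of Thm.~\ref{thm:pin}.

\begin{thebibliography}{99}

\bibitem{CY}
J.~P. Crutchfield and K.~Young. Inferring statistical complexity. \emph{Phys. Rev. Lett.}, 63:105, 1989.

\bibitem{SC}
C.~R. Shalizi and J.~P. Crutchfield. Computational mechanics: Pattern and prediction, structure and simplicity. \emph{J. Stat. Phys.}, 104:817, 2001.

\bibitem{Gu}
M.~Gu, K.~Wiesner, E.~Rieper, and V.~Vedral. Quantum mechanics can reduce the complexity of classical models. \emph{Nature Commun.}, 3:762, 2012.

\bibitem{Mahoney}
J.~R. Mahoney, C.~Aghamohammadi, and J.~P. Crutchfield. Occam's quantum strop: Synchronizing and compressing classical cryptic processes via a quantum channel. \emph{Sci. Rep.}, 6:20495, 2016.

\bibitem{Riechers}
P.~M. Riechers, J.~R. Mahoney, C.~Aghamohammadi, and J.~P. Crutchfield. A closed-form shave from Occam's quantum razor: Exact results for quantum compression. arXiv:1510.08186, 2015. Published version: \emph{Phys. Rev. A}, 93:052317, 2016.

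\bibitem{Liu}
Q.~Liu, T.~J. Elliott, F.~C. Binder, C.~Di~Franco, and M.~Gu. Optimal stochastic modeling with unitary quantum dynamics. \emph{Phys. Rev. A}, 99:062110, 2019.

\bibitem{Loomis}
S.~P. Loomis and J.~P. Crutchfield. Strong and weak optimizations in classical and quantum models of stochastic processes. \emph{J. Stat. Phys.}, 176:1317, 2019.

\bibitem{Jozsa}
R.~Jozsa and J.~Schlienz. Distinguishability of states and von Neumann entropy. \emph{Phys. Rev. A}, 62:012301, 2000.

\bibitem{Suen}
W.~Y. Suen, J.~Thompson, A.~J.~P. Garner, V.~Vedral, and M.~Gu. The classical-quantum divergence of complexity in modelling spin chains. \emph{Quantum}, 1:25, 2017.

\bibitem{Thompson}
J.~Thompson, A.~J.~P. Garner, J.~R. Mahoney, J.~P. Crutchfield, V.~Vedral, and M.~Gu. Causal asymmetry in a quantum world. \emph{Phys. Rev. X}, 8:031013, 2018.

\bibitem{Sundar}
R.~Sundar, J.~Reaper, B.~Cluskey, and T.~J. Elliott. Echoes of the past: Two modes of collapse in quantum statistical complexity. arXiv:2612.28487, 2026.

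\bibitem{Watrous}
J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\bibitem{Schumacher}
B.~Schumacher. Quantum coding. \emph{Phys. Rev. A}, 51:2738, 1995.

\bibitem{THLD}
B.~M. Terhal, M.~Horodecki, D.~W. Leung, and D.~P. DiVincenzo. The entanglement of purification. \emph{J. Math. Phys.}, 43:4286, 2002.

\bibitem{LiTam}
C.-K. Li and B.-S. Tam. A note on extreme correlation matrices. \emph{SIAM J. Matrix Anal. Appl.}, 15:903, 1994.

\bibitem{AF}
R.~Alicki and M.~Fannes. Continuity of quantum conditional information. \emph{J. Phys. A}, 37:L55, 2004.

\bibitem{Winter}
A.~Winter. Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints. \emph{Commun. Math. Phys.}, 347:291, 2016.

\end{thebibliography}

\end{document}
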